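# Sharp error rates for the spectral grouping of Gaussian symmetric matrices in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric matrix $\bar D$ is observed with small isotropic Gaussian noise, the eigenvalues form clusters, each resembling a spectrum of the Gaussian Orthogonal Ensemble (GOE). Gasbarra, Pajevic and Basser established this limit for fixed $\bar D$. We determine its total variation error, up to universal constants, for every dimension, mean matrix and noise level. We do the same for the error left after the best recentring of the clusters and, for GOE noise and well separated clusters, for the distance to independence. In suitable coordinates, including all the eigenvectors does not change the order of the first error. Finally, for centred noise whose negative log-density has Hessian between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$, we prove a bound exceeding the isotropic one by a factor of order at most $\sqrt\kappa\log k$, where $k$ is the number of clusters. When this bound is small and $\kappa=2$, its order is attained by a Gaussian noise.

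## 1. INTRODUCTION

Measurements in the form of symmetric matrices are usually interpreted through their spectra. In diffusion tensor imaging (DTI), for example, the multiplicities of the eigenvalues of the mean tensor encode the symmetries of the tissue. Inference about them rests on a small noise approximation, and one needs to know how small the noise must be. The answer depends on the dimension, the multiplicities and all the gaps.

### 1.1. THE SPECTRAL GROUPING PROBLEM

The spectral grouping theorem of Gasbarra, Pajevic and Basser [8, Theorem 4.1] concerns a fixed mean matrix and vanishing, asymptotically isotropic Gaussian noise. In the limit the cluster barycenters are jointly Gaussian, and the deviations from them are independent traceless GOE spectra. No rate is given.

We replace this limit by two-sided inequalities with universal constants. For isotropic Gaussian noise they give a necessary and sufficient condition for the approximation to hold in total variation, along any sequence of dimensions and means.

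The rest of this section fixes the model and the parameters that govern the errors. Section 2 collects general tools, and Section 3 studies the eigenvalues as a diffusion. Section 4 states the main theorems and compares them with earlier work, and Section 5 evaluates them in an example. The main theorems are proved in the Appendix.

### 1.2. ISOTROPIC GAUSSIAN MATRICES AND GAP PARAMETERS

Let $\mathcal S$ be the space of real symmetric $m\times m$ matrices, with $\langle M,N\rangle=\operatorname{Tr}(MN)$. The operator, Frobenius and Schatten 4-norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_4$. The GOE matrix $W$ is the standard Gaussian vector of $\mathcal S$. Its entries have variance $1$ on the diagonal and $1/2$ elsewhere. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

An isotropic Gaussian matrix $D=\bar D+X$ [8, 15, 18] has density proportional to
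$$\exp\Big(-\mu\operatorname{Tr}(X^2)-\frac\lambda2(\operatorname{Tr}X)^2\Big),\qquad \mu>0,\quad \lambda m>-2\mu. \tag{1.1}$$
After multiplying by $\sqrt{2\mu}$ and conjugating, we may take $\mu=1/2$ and $\bar D=\operatorname{diag}(\bar\gamma_1\ge\dots\ge\bar\gamma_m)$. We do so unless $\mu$ is displayed. Then $X$ is the traceless part of $W$ plus an independent centred Gaussian multiple of the identity, and $X$ has the law of $W$ when $\lambda=0$.

Let $\alpha_1>\dots>\alpha_k$ be the distinct eigenvalues of $\bar D$, with index sets $I_r$ and multiplicities $m_r$. We assume $k\ge2$, since the approximation is exact for $k=1$. Put $d_{rs}=\alpha_r-\alpha_s$, $\delta_r=\min_{s\ne r}|d_{rs}|$, and
$$u_r=\sum_{s\ne r}\frac{m_s}{|d_{rs}|},\quad v_r=\sum_{s\ne r}\frac{m_s}{d_{rs}},\quad w_r=\sum_{s\ne r}\frac{m_s}{d_{rs}^2},\quad z_r=\sum_{s\ne r}\frac{m_s}{d_{rs}^4},\quad w_*=\max_rw_r.$$
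The four error parameters are defined by
$$\varepsilon_0^2=\sum_rm_ru_r^2,\qquad \varepsilon_1^2=\sum_rm_rv_r^2,\qquad \varepsilon_2^2=\sum_rm_r^2w_r^2,\qquad \varepsilon_3^2=\sum_rm_rz_r.$$

**Lemma 1.1.** *We have*
$$\varepsilon_1^2=\sum_rm_r^2w_r=\sum_{r<s}\frac{m_rm_s(m_r+m_s)}{d_{rs}^2}.$$
*Moreover $\varepsilon_3\le\varepsilon_2\le\varepsilon_1^2$, $m_r/\delta_r\le\varepsilon_1$, $u_r\le2\varepsilon_1$, and $\varepsilon_1\le\varepsilon_0\le2\lceil\log_2k\rceil\varepsilon_1$.*

*Proof.* Expand $v_r^2$. The terms with three different labels cancel, because
$$\frac1{(x-y)(x-z)}+\frac1{(y-x)(y-z)}+\frac1{(z-x)(z-y)}=0. \tag{1.2}$$
This proves the identity, and the bounds on $\varepsilon_3,\varepsilon_2$ and $m_r/\delta_r$ are then immediate. Also $|v_r|\le u_r$ gives $\varepsilon_1\le\varepsilon_0$.

For a set $\mathcal A$ of labels, compute $v^{\mathcal A}$ using only the clusters in $\mathcal A$, and set it to zero outside $\mathcal A$. By the identity, its squared weighted norm $\sum_rm_r(v_r^{\mathcal A})^2$ is increasing and superadditive in $\mathcal A$. The choices $\{1,\dots,r\}$ and $\{r,\dots,k\}$ give $u_r\le2\varepsilon_1$.

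Now bisect $\{1,\dots,k\}$ repeatedly, using $\lceil\log_2k\rceil$ levels. If $\mathcal A$ splits into $\mathcal A'$ and $\mathcal A''$, the norm of $v^{\mathcal A}-v^{\mathcal A'}-v^{\mathcal A''}$ is at most twice that of $v^{\mathcal A}$. Its $r$th entry is, up to sign, the contribution to $u_r$ of the half not containing $r$. So each level contributes to $u$ a vector of norm at most $2\varepsilon_1$. ∎

The sets $I_r$ divide a matrix $M$ into blocks $M_{rs}$. Write $M=M_d+M_o\in\mathcal S_d\oplus\mathcal S_o$ for its block diagonal and off-block parts. The *block spectrum* of $M$ is the vector whose coordinates in $I_r$ are the ordered eigenvalues of $M_{rr}$.

Let $\mathsf P$ be the law of the ordered spectrum $\gamma$ of $D$. For $h\in\mathbb R^k$, let $\mathsf Q_h$ be the law of the block spectrum of $D$ with $h_r$ added to the coordinates in $I_r$. The approximation of [8, Theorem 4.1] is $\mathsf Q_0$.

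## 2. SPECTRAL REPRESENTATION AND DISTANCES BETWEEN LAWS

The ordered spectrum and the block spectrum are 1-Lipschitz on $\mathcal S$, by the Hoffman–Wielandt inequality. We also use three standard facts.

* **(F1)** Suppose $X$ has density $e^{-U}$ with $\nabla^2U\ge\mathrm{Id}$. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(X)\le1$ and $\Pr(f(X)-\mathbb Ef(X)>t)\le e^{-t^2/2}$ [13]. If $X$ is also centred, then $\mathbb Eg(X)\le\mathbb Eg(W)$ for convex $g$ [9].
* **(F2)** $\mathbb E\|W\|\le C\sqrt m$. If $G$ has $n$ columns and independent standard Gaussian entries, then $\mathbb E\|\Lambda G\|\le C(\|\Lambda\|_2+\sqrt n\|\Lambda\|)$ for every fixed $\Lambda$ [14].
* **(F3)** Under a standard Gaussian measure, $\|f-\mathbb Ef\|_{L^4}\le C\|\nabla f\|_{L^4}$ [17].

Let $\xi$ be a 1-Lipschitz image of a standard Gaussian vector, and let $T=\xi^\top M\xi$ with $M$ symmetric. By (F3) and (F1),
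$$\|T-\mathbb ET\|_{L^4}\le C\big(\|M\|+(\mathbb E|M\xi|^2)^{1/2}\big). \tag{2.1}$$

For densities $p,q$ put $d_{TV}=\frac12\int|p-q|$ and $d_H^2=\int(\sqrt p-\sqrt q)^2$. Recall that $d_{TV}\le d_H$ and $d_H^2\le\min(2d_{TV},\mathrm{KL})$, where KL is relative entropy.

**Lemma 2.1.** *Suppose the means of a statistic $T$ under two laws differ by $\Delta\ge0$, and $\|T-\mathbb ET\|_{L^4}\le C(1+\Delta)$ under each. Then $d_{TV}\,d_H\ge c\min(1,\Delta)^2$.*

*Proof.* Centre $T$ under one law, so that $\int T^4(p+q)\le C(1+\Delta)^4$. Hölder's inequality gives
$$\Delta\le\Big(\int|p-q|\Big)^{1/2}\Big(\int\frac{(p-q)^2}{p+q}\Big)^{1/4}\Big(\int T^4(p+q)\Big)^{1/4}\le C(d_{TV}d_H)^{1/2}(1+\Delta).\qquad∎$$

For a matrix $D$ with simple spectrum, let $\Pi_r(D)$ be the spectral projector for the ordered eigenvalues indexed by $I_r$. All these projectors are encoded by
$$\widehat D=\sum_r\alpha_r\Pi_r(D),$$
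which lies on the orthogonal orbit $\mathcal M$ of $\bar D$. Fix any Borel choice of an orthogonal matrix $R=R(\widehat D)$ with $R\bar DR^\top=\widehat D$. Then $H=R^\top DR$ is block diagonal, with block spectrum $\gamma$.

**Lemma 2.2.** *Up to null sets, $(H,\widehat D)$ parametrizes $\mathcal S$, where $H\in\mathcal S_d$ has decreasing block spectrum and $\widehat D\in\mathcal M$. With $\mathrm{vol}$ the surface measure of $\mathcal M$,*
$$dD=\prod_{\bar\gamma_i>\bar\gamma_j}\frac{\gamma_i-\gamma_j}{\bar\gamma_i-\bar\gamma_j}\;dH\;\mathrm{vol}(d\widehat D).$$

*Proof.* The inverse map is $D=RHR^\top$. Another choice of $R$ conjugates $H$ by a block orthogonal matrix, which preserves $dH$. So we may take $R$ locally smooth. With $\Omega=R^\top dR$,
$$R^\top dD\,R=dH+[\Omega_d,H]+[\Omega_o,H],\qquad R^\top d\widehat D\,R=[\Omega_o,\bar D].$$
The Jacobian is block triangular. It equals the ratio of the determinants of $\Omega_o\mapsto[\Omega_o,H]$ and $\Omega_o\mapsto[\Omega_o,\bar D]$, which is the stated product. ∎

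## 3. EIGENVALUE AND EIGENVECTOR DYNAMICS

In this section $\lambda=0$. Let $W_t$ be standard Brownian motion in $\mathcal S$. The ordered spectrum of $\bar D+W_t$ has the law of the unique strong solution of Dyson's equation
$$d\gamma(t)=dB(t)+\tfrac12\beta(\gamma(t))\,dt,\qquad \beta_i(x)=\sum_{l\ne i}\frac1{x_i-x_l},\qquad \gamma(0)=\bar\gamma. \tag{3.1}$$
Initial ties are allowed, and the coordinates are distinct for all $t>0$; see [5], [3] and [1, §4.3]. Thus $\gamma=\gamma(1)$ has law $\mathsf P$.

For $i\in I_r$ let $b_i(x)=\sum_{l\notin I_r}(x_i-x_l)^{-1}$ be the force due to the other clusters. For $i,j\in I_r$,
$$b_i-b_j=-(x_i-x_j)\sum_{l\notin I_r}\frac1{(x_i-x_l)(x_j-x_l)}, \tag{3.2}$$
and every term of the sum is positive. We write
$$\Sigma_r=\sum_{i\in I_r}\gamma_i(1),\quad \widetilde\gamma_r(t)=\frac1{m_r}\sum_{i\in I_r}\gamma_i(t),\quad S_r(t)=\sum_{i\in I_r}(\gamma_i(t)-\widetilde\gamma_r(t))^2,\quad F_r=\sum_{i\in I_r}b_i.$$

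### 3.1. Width and separation of the clusters

The next lemma adapts the gap comparison argument of Mangoubi and Vishnoi [16, Lemma 2.3] to systems of different sizes.

**Lemma 3.1.** *For $I=\{i_0,\dots,i_1\}$ let $\rho_I=\sup_{t\le1}(\gamma_{i_0}(t)-\gamma_{i_1}(t))$. For $x\ge0$,*
$$\Pr\big(\rho_I>\bar\gamma_{i_0}-\bar\gamma_{i_1}+C\sqrt{|I|}+x\big)\le2e^{-x^2/8}.$$

*Proof.* If $I$ contains all indices, Weyl's inequality gives $\rho_I\le\bar\gamma_1-\bar\gamma_m+2\sup_{t\le1}\|W_t\|$. Lévy's maximal inequality, (F1) and (F2) finish this case.

Otherwise let $y$ solve Dyson's equation for the indices in $I$ alone, with the same $B_i$ and $y_i(0)=\bar\gamma_i-i\epsilon$. The gap $g=\gamma_i-\gamma_{i+1}$ has drift
$$\frac1g-\frac12\sum_{l\ne i,i+1}\frac g{(\gamma_i-\gamma_l)(\gamma_{i+1}-\gamma_l)}.$$
Suppose there is a first time at which some gap of $\gamma$ within $I$ equals the corresponding gap of $y$. At that time the terms with $l\in I$ are at least as large as for $y$, and there are additional positive terms with $l\notin I$. The difference of the two gaps is $C^1$ for $t>0$, and it would reach zero from below with a negative derivative. This is impossible. Apply the first case to $y$ and let $\epsilon\downarrow0$. ∎

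Let $m_{rs}$ be the size of the smallest interval $I$ containing $I_r\cup I_s$, and let $\rho_{rs}=\rho_I$. Since $S_r(t)\le m_r\rho_{I_r}^2$ for $t\le1$,
$$\mathbb E\rho_{rs}^2\le C(d_{rs}^2+m_{rs}),\qquad \mathbb ES_r(t)^2\le Cm_r^4. \tag{3.3}$$

Let $\tau$ be the first time that $|\gamma_i(t)-\gamma_l(t)|\le|\bar\gamma_i-\bar\gamma_l|/2$ for some $i,l$ in different clusters.

**Lemma 3.2.** *There is a universal $c_1\in(0,1)$ such that $w_*\le c_1$ implies*
$$\Pr(\tau\le1)\le C\sum_re^{-c_1\delta_r^2}\le C\varepsilon_3^2.$$

*Proof.* Let $\widetilde B_r$ be the average of $B_i$ over $I_r$. Note that $m_r\le w_*\delta_r^2$. By Lemma 3.1, outside an event of the stated probability, $\rho_{I_r}\le\delta_r/8$ and $\sup_{t\le1}|\widetilde B_r|\le\delta_r/20$ for all $r$.

Fix $r<k$, and put $g=d_{r,r+1}$ and $G=\widetilde\gamma_r-\widetilde\gamma_{r+1}$. Let $i\in I_r$, $j\in I_{r+1}$ and $t\le\tau$. Dropping the mutual repulsion of these two clusters and using Cauchy–Schwarz, we get
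$$b_i-b_j\ge-4\sqrt{w_rw_{r+1}}\,(\gamma_i-\gamma_j).$$
So the drift of $G$ is at least $-2w_*G$.

On $[0,\tau\wedge1]$ the function $y=G-\widetilde B_r+\widetilde B_{r+1}+g/10$ is at least $G$, and hence $y'\ge-2w_*y$. Thus $y\ge1.1e^{-2w_*}g\ge g$, and $G\ge0.8g$. The empty interval between the two clusters has length at least $0.8g-g/4=0.55g$. Adding consecutive intervals shows that $\tau>1$. ∎

### 3.2. Decoupling the clusters

The following entropy argument is familiar from the propagation of chaos; see [12].

**Lemma 3.3.** *Let $f_i(t,y)$ be bounded Borel functions. Replace $b_i$ in (3.1) by $f_i(t,\gamma_i(t))$, and let $\mathsf R_f$ be the resulting law at time one. Under $\mathsf R_f$ the clusters are independent, and*
$$d_H^2(\mathsf P,\mathsf R_f)\le4\Pr(\tau\le1)+\frac14\mathbb E\int_0^{\tau\wedge1}\sum_i\big(b_i(\gamma(t))-f_i(t,\gamma_i(t))\big)^2dt,$$
*where the right side refers to the original process.*

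*Proof.* Start from $k$ independent Dyson processes and add the drift $f/2$ by Girsanov's theorem. The density factorizes over the clusters, which gives independence.

Construct a second path law by adding the bounded drift equal to $b/2$ until $\tau$ and to $f/2$ afterwards. By uniqueness, it agrees with the law of (3.1) until $\tau$. Its total variation distance to that law is therefore at most $\Pr(\tau\le1)$. Its entropy relative to the first path law is $\frac18\mathbb E\int_0^{\tau\wedge1}|b-f|^2dt$. Use the triangle inequality for $d_H$ and project to time one. ∎

The total force on a cluster changes little, because of an exact cancellation.

**Lemma 3.4.** *If $w_*\le1$ and $t\le1$, then*
$$\mathbb E\big(F_r(\gamma(t\wedge\tau))-m_rv_r\big)^2\le Cm_r(w_r^2+m_rz_r).$$

*Proof.* The generator of (3.1) is $\mathcal L=\frac12\sum_j(\partial_j^2+\beta_j\partial_j)$. The field $\beta$ is a gradient, and (1.2) gives $|\beta|^2=\sum_{i\ne l}(x_i-x_l)^{-2}=-\operatorname{div}\beta$. Therefore
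$$\mathcal L\beta_i=-\tfrac14\partial_i|\beta|^2=\sum_{l\ne i}(x_i-x_l)^{-3}.$$
Summing over $i\in I_r$ cancels the internal terms, so $\mathcal LF_r=\sum_{i\in I_r,\,l\notin I_r}(x_i-x_l)^{-3}$. Until time $\tau$,
$$|\mathcal LF_r|\le8m_r\sqrt{w_rz_r},\qquad |\nabla F_r|^2\le16(m_rw_r^2+m_r^2z_r).$$
Since $F_r(\bar\gamma)=m_rv_r$, Itô's formula proves the claim. ∎

### 3.3. Eigenvector overlaps

For $t<1$ define
$$p_j^r(t,x)=\mathbb E\,\Pi_r(\operatorname{diag}x+W_{1-t})_{jj}.$$
These functions are smooth and nonnegative, with $\sum_rp_j^r=1$ and $\sum_jp_j^r=m_r$.

**Lemma 3.5.** *We have*
$$\Sigma_r-\mathbb E\Sigma_r=\sum_j\int_0^1p_j^r(t,\gamma(t))\,dB_j(t). \tag{3.4}$$
*If $x_1>\dots>x_m$, then at $(t,x)$*
$$p_j^r(1-p_j^r)\ge\frac{1-t}2\sum_{i\ne j}\Big(\frac{p_i^r-p_j^r}{x_i-x_j}\Big)^2. \tag{3.5}$$
*If moreover $I_r=\{i\}$ and $|p^r(t,x)|^2>3/4$, then $p_i^r(t,x)>3/4$.*

*Proof.* The sum of the eigenvalues indexed by $I_r$ has gradient $\Pi_r$ almost everywhere. So $p^r$ is the gradient in $x$ of the expectation of this sum at $\operatorname{diag}x+W_{1-t}$. Evaluated along $\gamma(t)$, that expectation is a martingale, and Itô's formula gives (3.4).

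The map $M\mapsto\mathbb E\Pi_r(M+W_{1-t})$ commutes with orthogonal conjugation. Sign changes show that its value at $\operatorname{diag}x$ is $\operatorname{diag}p^r$. Rotations in the $(i,j)$ plane show that the derivative of its $(i,j)$ entry with respect to $M_{ij}=M_{ji}$ is $(p_i^r-p_j^r)/(x_i-x_j)$. Writing $\Pi=\Pi_r(\operatorname{diag}x+W_{1-t})$ and differentiating the Gaussian density, we obtain
$$\mathbb E[\Pi_{ij}(W_{1-t})_{ij}]=\frac{1-t}2\,\frac{p_i^r-p_j^r}{x_i-x_j}.$$
Cauchy–Schwarz bounds $\mathbb E\Pi_{ij}^2$ from below. Now (3.5) follows from $\sum_{i\ne j}\Pi_{ij}^2=\Pi_{jj}-\Pi_{jj}^2$ and Jensen's inequality.

For the last claim, run a matrix Brownian motion $M_s$, $t\le s\le1$, from $\operatorname{diag}x$, and call its spectrum $x(s)$. The process
$$1-|p^r(s,x(s))|^2=1-\big\|\mathbb E[\Pi_r(M_1)\mid M_s]\big\|_2^2$$
is a continuous nonnegative supermartingale starting below $1/4$. With positive probability it stays below $1/4$. On that event the probability vector $p^r$ always has a coordinate above $3/4$, whose index is constant by continuity. Since $x(1)$ has distinct coordinates, $p^r_i(s,x(s))\to1$ as $s\to1$. So the index is $i$. ∎

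## 4. NON-ASYMPTOTIC SMALL NOISE APPROXIMATIONS

### 4.1. Spectral grouping

Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 4.1.** *Let $D$ have density (1.1), with arbitrary $m$, $\bar D$ and admissible $\lambda$.*

1. *The spectral grouping approximation satisfies*
$$d_{TV}(\mathsf P,\mathsf Q_0)\asymp\min(1,\varepsilon_1),\qquad \big|d_{TV}(\mathsf P,\mathsf Q_0)-\big(2\Phi(\varepsilon_1/4)-1\big)\big|\le C\varepsilon_2.$$

2. *The shift $v/2$ is optimal up to a constant factor:*
$$\inf_{h\in\mathbb R^k}d_{TV}(\mathsf P,\mathsf Q_h)\asymp d_{TV}(\mathsf P,\mathsf Q_{v/2})\asymp\min(1,\varepsilon_2).$$

3. *Let $\lambda=0$, and let $d_{\rm ind}$ be the infimum of $d_{TV}(\mathsf P,\nu)$ over all laws $\nu$ under which the $k$ clusters are independent. There is a universal $c_0>0$ such that $w_*\le c_0$ implies $d_{\rm ind}\le C\varepsilon_3$. If also $\sum_re^{-c_0\delta_r^2}\le c_0$, then*
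$$d_{\rm ind}\asymp\min(1,\varepsilon_3).$$

**Remark 4.2.** Parts 1 and 2 assume nothing about the gaps. In part 3, the last condition holds automatically when $\varepsilon_3$ is small. For $\lambda\ne0$ the barycenters are already correlated under $\mathsf Q_0$.

Part 1 contains [8, Theorem 4.1], including its non-Gaussian setting. Let $D^{(n)}$ be any random symmetric matrix, and let $X$ be isotropic with $\mu=1$. Because the spectrum is 1-Lipschitz, the bounded Lipschitz distance between $\sqrt{a_n}(\gamma^{(n)}-\bar\gamma)$ and the block spectrum of $X$ is at most
$$d_{BL}\big(\sqrt{a_n}(D^{(n)}-\bar D),X\big)+C\varepsilon_1.$$
Here $\varepsilon_1$ is computed for $\sqrt{2a_n}\bar D$. Both $\bar D$ and $m$ may now depend on $n$.

For deformations of fixed rank, the weak limits of the outliers are known as $m\to\infty$ [2, 11]. Knowles and Yin [11] obtain their joint law, including the asymptotic independence of non-overlapping outliers for the GOE. They also cover general Wigner noise and nearly critical outliers, which we do not. Theorem 4.1 concerns all $m$ eigenvalues, with no restriction on the rank, and includes lower bounds. The shift $v/2$ is the mean of the classical second order perturbation term. Dinh, Le and Ho [4] likewise gain accuracy by removing a scalar correction, for a leading sample covariance block of bounded size.

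The case relevant to DTI is the following.

**Corollary 4.3.** *Let $m=3$, with general $\mu$ and non-spherical $\bar D$. Then $d_{TV}(\mathsf P,\mathsf Q_0)=\varepsilon_1/\sqrt{8\pi}+O(\varepsilon_1^2)$, and the error after recentring is of order $\min(1,\varepsilon_1^2)$. In the original units:*

1. *For three distinct eigenvalues, $\varepsilon_1^2=\mu^{-1}\sum_{i<j}(\bar\gamma_i-\bar\gamma_j)^{-2}$.*
2. *For a prolate or oblate tensor with $g=\bar\gamma_1-\bar\gamma_3$, $\varepsilon_1^2=3/(\mu g^2)$. In the prolate case, recentring adds $1/(2\mu g)$ to the axial diffusivity $\gamma_1$ and subtracts $1/(4\mu g)$ from the radial diffusivity $(\gamma_2+\gamma_3)/2$.*

*Proof.* For $m=3$, Lemma 1.1 gives $\varepsilon_2\asymp\varepsilon_1^2$. Expand $\Phi$ at zero and undo the scaling. ∎

### 4.2. Eigenvectors

In the notation of Lemma 2.2, define
$$\widehat X=(H-\bar D)+\widehat D_o.$$
Its diagonal blocks record the eigenvalues and the eigenvectors within each cluster. Its off-block part depends only on the spectral projectors.

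**Theorem 4.4.** *For every isotropic Gaussian matrix $D=\bar D+X$,*
$$d_{TV}\big(\operatorname{law}\widehat X,\operatorname{law}X\big)\asymp\min(1,\varepsilon_1).$$

**Remark 4.5.** If $R=e^S$ with $S$ skew-symmetric and off-block, then $(\widehat D_o)_{ij}=(\bar\gamma_j-\bar\gamma_i)S_{ij}$ to first order in $S$. For fixed $\bar D$ we thus recover the Gaussian rotation angles and the Haar distributed frames of [8, §4.3], together with their independence from the eigenvalues. The dimension-free rate refers to the coordinates $\widehat D_o$. Quantitative limit theorems for spectral projectors of sample covariance operators are given in [10].

### 4.3. Anisotropic and non-Gaussian noise

The definitions of $\mathsf P$ and $\mathsf Q_0$ make sense for any noise $X$.

**Theorem 4.6.** *Let $D=\bar D+X$, where $X$ is centred and has density $e^{-U}$ on $\mathcal S$, with $U\in C^2$ and $\mathrm{Id}\le\nabla^2U\le\kappa\,\mathrm{Id}$. Then*
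$$d_{TV}(\mathsf P,\mathsf Q_0)\le C\sqrt\kappa\,\varepsilon_0\le C\sqrt\kappa\,\varepsilon_1\log k.$$
*Conversely, for every $\bar D$ with $\varepsilon_0\le c$, there is a Gaussian noise satisfying these assumptions with $\kappa=2$ for which $d_{TV}(\mathsf P,\mathsf Q_0)\ge c\,\varepsilon_0$.*

**Remark 4.7.** After scaling, every nondegenerate centred Gaussian noise is covered, with $\kappa$ the condition number of its covariance. Relaxing isotropy is proposed in the conclusion of [8]. In fixed dimension, the weak limit for general noise is due to Eaton and Tyler [6]. The new content here is the total variation bound and its worst-case order.

## 5. ILLUSTRATION OF THE RESULTS

Let $\bar D$ have $k$ equally spaced eigenvalues, each of multiplicity $n$, with spacing $g$. Then $w_r\asymp n/g^2$, $z_r\asymp n/g^4$ and $u_r\asymp n(\log k)/g$. Theorem 4.1 gives three thresholds.

| Approximation | Error parameter | Error tends to zero if and only if |
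|---|---|---|
| Spectral grouping | $\varepsilon_1\asymp k^{1/2}n^{3/2}/g$ | $g\gg k^{1/2}n^{3/2}$ |
| Recentred clusters | $\varepsilon_2\asymp k^{1/2}n^2/g^2$ | $g\gg k^{1/4}n$ |
| Independent clusters ($\lambda=0$) | $\varepsilon_3\asymp k^{1/2}n/g^2$ | $g\gg k^{1/4}n^{1/2}$ |

In the last row, necessity is proved within the range $g^2\ge C(n+\log k)$.

For $n=1$, the whole spectrum is asymptotically Gaussian in total variation once $g\gg m^{1/4}$, although the noise has operator norm of order $m^{1/2}$.

In this example $\varepsilon_0\asymp\varepsilon_1\log k$. Let $k\to\infty$ with $\varepsilon_0$ equal to a small constant. The grouping error then vanishes for isotropic noise, while it stays bounded away from zero for the Gaussian noise of Theorem 4.6. So the logarithm cannot be removed.

## 6. CONCLUSION

For isotropic Gaussian noise, the spectral grouping approximation holds in total variation exactly when $\varepsilon_1\to0$, and it can be repaired by translating the clusters exactly when $\varepsilon_2\to0$. For GOE noise and well separated clusters, independence holds exactly when $\varepsilon_3\to0$. Anisotropy of bounded condition number costs at most a factor $\log k$ in the first rate, and this cost can occur. We have not determined $d_{\rm ind}$ without the separation conditions, and the universal constants have not been optimized.

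## 7. APPENDIX

### 7.1. Proof of Theorem 4.1, parts 1 and 2

**Reduction to $\lambda=0$.** Under $\mathsf P$ and $\mathsf Q_h$, the average of the $m$ coordinates is independent of the deviations from it. The law of these deviations does not involve $\lambda$. If $\sum m_rh_r=0$, the two averages have the same law, so $d_{TV}(\mathsf P,\mathsf Q_h)$ does not depend on $\lambda$. Adding a constant to such an $h$ cannot decrease the distance. Since $\sum m_rv_r=0$, we may take $\lambda=0$.

Under $\mathsf Q_h$ the variables $\sqrt{m_r}\,\widetilde\gamma_r$ are then independent Gaussians of unit variance, independent of the deviations within the clusters. With $a^2=\sum m_r(h_r-h_r')^2$, it follows that
$$d_{TV}(\mathsf Q_h,\mathsf Q_{h'})=2\Phi(a/2)-1\asymp d_H(\mathsf Q_h,\mathsf Q_{h'}). \tag{7.1}$$

**Upper bound in part 2.** We prove
$$d_H(\mathsf P,\mathsf Q_{v/2})\le C\min(1,\varepsilon_2). \tag{7.2}$$
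We may assume $\varepsilon_2\le c_1$, so that $w_*\le c_1$. In Lemma 3.3 take $f_i=v_r$ for $i\in I_r$. Then $\mathsf R_f=\mathsf Q_{v/2}$. By (3.2), until time $\tau$,
$$\sum_{i\in I_r}(b_i-v_r)^2\le16w_r^2S_r+\frac{(F_r-m_rv_r)^2}{m_r}.$$
By (3.3) and Lemma 3.4, the expected integral of the sum over $r$ is at most $C(\varepsilon_2^2+\varepsilon_3^2)$. Lemmas 3.2 and 1.1 now give (7.2).

**Compression of the clusters.** For the lower bound we show that each cluster is less spread out than a GOE spectrum, whatever the gaps. Put
$$n_r=\frac{m_r(m_r+1)}2,\quad a_r=\frac{\mathbb E\Sigma_r}{m_r},\quad T_r=\sum_{i\in I_r}(\gamma_i-a_r)^2,\quad V_r=n_r-\mathbb E_{\mathsf P}T_r.$$
We claim that
$$V_r\ge c\,m_r^2\min(1,w_r'),\qquad\text{where }w_r'=\sum_{s\ne r}\frac{m_s}{d_{rs}^2+m_{rs}}. \tag{7.3}$$

Let $\widehat w_r=\sum_{s\ne r}m_s/\rho_{rs}^2$. Cauchy–Schwarz gives
$$(w_r')^2\le\widehat w_r\sum_{s\ne r}\frac{m_s\rho_{rs}^2}{(d_{rs}^2+m_{rs})^2},$$
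so $\mathbb E[1/\widehat w_r]\le C/w_r'$ by (3.3). With $e(t)=(n_r-1)t-\mathbb ES_r(t)$, we have
$$V_r=e(1)+\big(1-\operatorname{Var}\Sigma_r/m_r\big).$$
The second term is nonnegative by (F1).

Suppose first that $m_r\ge2$, so that $n_r-1\ge m_r^2/2$. By (3.2),
$$\mathcal LS_r=n_r-1+\frac1{m_r}\sum_{i<j\text{ in }I_r}(\gamma_i-\gamma_j)(b_i-b_j)\le n_r-1-\widehat w_rS_r.$$
Hence $e$ is nondecreasing and $e(1)\ge\int_0^1\mathbb E[\widehat w_rS_r(t)]\,dt$. If $e(1)\ge(n_r-1)/4$, then (7.3) holds. Otherwise $\mathbb ES_r(t)\ge(n_r-1)/4$ for $t\ge1/2$, and (3.3) with Hölder's inequality gives $\mathbb E\sqrt{S_r(t)}\ge cm_r$. For these $t$,
$$\mathbb E[\widehat w_rS_r(t)]\ge\frac{(\mathbb E\sqrt{S_r(t)})^2}{\mathbb E[1/\widehat w_r]}\ge c\,m_r^2w_r',$$
and (7.3) follows again.

Suppose next that $I_r=\{i\}$. By (3.4), $V_r=\int_0^1\mathbb Eq_t\,dt$, where
$$q_t=1-|p^r(t,\gamma(t))|^2=\sum_jp_j^r(1-p_j^r).$$
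If $q_t<1/4$, Lemma 3.5 gives $p_i^r>3/4$, so all other coordinates are below $1/4$. For $0<t\le1/2$, (3.5) then yields $q_t\ge\widehat w_r/16$. In either case $q_t\ge\min(1,\widehat w_r)/16$. Jensen's inequality gives $\mathbb E\min(1,\widehat w_r)\ge(1+\mathbb E[1/\widehat w_r])^{-1}$, which completes the proof of (7.3).

We deduce that
$$\Delta_0:=\Big(\sum_rV_r^2/m_r^2\Big)^{1/2}\ge c\min(1,\varepsilon_2). \tag{7.4}$$
If $m_{rs}\le d_{rs}^2$ for all pairs, then $w_r'\ge w_r/2$ and (7.4) is immediate. Otherwise $m_{rs}>d_{rs}^2$ for some $r<s$. The clusters $r+1,\dots,s$ alone then give
$$m_r\min(1,w_r')\ge\frac{m_r(m_{rs}-m_r)}{2m_{rs}}\ge\frac14,$$
so $\Delta_0\ge c$.

**Lower bound in part 2.** Fix $h$. Let $t_r=V_r/(m_r^2\Delta_0)$ and $T=\sum t_rT_r$. Then $\sum t_r^2m_r^2=1$, and
$$\Delta:=\mathbb E_{\mathsf Q_h}T-\mathbb E_{\mathsf P}T=\Delta_0+\sum_rt_rm_r(\alpha_r+h_r-a_r)^2\ge\Delta_0.$$
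We have $t_r\le1$, and $\sum t_r^2\mathbb ET_r\le1+\Delta$ under both laws. So (2.1), Lemma 2.1 and (7.4) give
$$d_{TV}(\mathsf P,\mathsf Q_h)\,d_H(\mathsf P,\mathsf Q_h)\ge c\min(1,\varepsilon_2)^2.$$
Passing through $\mathsf Q_{v/2}$ and using (7.1) and (7.2), we also have
$$d_H(\mathsf P,\mathsf Q_h)\le C\big(\min(1,\varepsilon_2)+d_{TV}(\mathsf P,\mathsf Q_h)\big).$$
Together these imply $d_{TV}(\mathsf P,\mathsf Q_h)\ge c\min(1,\varepsilon_2)$.

**Part 1.** By (7.1), $d_{TV}(\mathsf Q_0,\mathsf Q_{v/2})=2\Phi(\varepsilon_1/4)-1$. The triangle inequality and (7.2) give the second assertion, and also the upper bound since $\varepsilon_2\le\varepsilon_1^2$. Finally, part 2 with $h=0$ gives
$$2\Phi(\varepsilon_1/4)-1\le d_{TV}(\mathsf P,\mathsf Q_0)+C\min(1,\varepsilon_2)\le C\,d_{TV}(\mathsf P,\mathsf Q_0).\qquad∎$$

### 7.2. Proof of Theorem 4.1, part 3

We take $c_0\le c_1$. In particular $\delta_r\ge1$ for all $r$.

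**Upper bound.** Fix a smooth function $\phi$, bounded together with its first two derivatives, with $\phi(x)=1/x$ for $x\ge1/2$. For $i\in I_r$ set
$$g_r(y,x)=\sum_{s\ne r}\sum_{l\in I_s}\frac1{d_{rs}}\phi\Big(\frac{y-x_l}{d_{rs}}\Big),\qquad f_i(t,y)=\mathbb Eg_r(y,\gamma(t)).$$
Until $\tau$ we have $b_i=g_r(\gamma_i,\gamma)$.

Fix $t\le1$ and put $\psi(y)=g_r(y,\gamma(t))-f_i(t,y)$. Both $g_r$ and $\partial_yg_r$ are $C\sqrt{z_r}$-Lipschitz in $x$. By (F1), $\psi(y)$ and $\psi'(y)$ have $L^4$ norms at most $C\sqrt{z_r}$ for each fixed $y$. With $y_0=\mathbb E\gamma_i(t)$,
$$|\psi(\gamma_i(t))|\le|\psi(y_0)|+\int_{\mathbb R}|\psi'(y_0+x)|\,\mathbf 1\{|\gamma_i(t)-y_0|\ge|x|\}\,dx.$$
The indicator has $L^4$ norm at most $2e^{-x^2/8}$. Minkowski's and Hölder's inequalities give $\mathbb E\psi(\gamma_i(t))^2\le Cz_r$. Summing over $i$ and applying Lemmas 3.2 and 3.3, we get
$$d_H(\mathsf P,\mathsf R_f)\le C\min(1,\varepsilon_3). \tag{7.5}$$

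**Covariances.** Under the additional hypothesis, $\pi:=\Pr(\tau\le1)\le Cc_0$. We show that, for small $c_0$,
$$\operatorname{Cov}(\Sigma_r,\Sigma_s)\ge c\,m_rm_s/d_{rs}^2\qquad(r\ne s). \tag{7.6}$$
Put
$$\zeta_r=m_r^{-1/2}\sum_{i\in I_r}B_i(1),\qquad \chi_r=m_r^{-1/2}\big(\Sigma_r-m_r\alpha_r-m_rv_r/2\big)-\zeta_r.$$
On $\{\tau>1\}$ we have $\chi_r=\frac12m_r^{-1/2}\int_0^1(F_r-m_rv_r)\,dt$. Since $m_rz_r\le w_*^2$, Lemma 3.4 gives $\mathbb E[\chi_r^2;\tau>1]\le Cw_*^2$. Together with $\operatorname{Var}\chi_r\le4$ and $\pi\le1/2$, this implies $\mathbb E\chi_r^2\le C$. By (3.4) and Hölder's inequality,
$$\frac1{m_r}\sum_{i\in I_r}\int_0^1\mathbb E\big[1-p_i^r(t,\gamma(t))\big]dt=-\mathbb E[\chi_r\zeta_r]\le C(w_*+\pi^{1/4})\le\frac1{100}.$$

Choose $t\in(0,1/2)$, $i\in I_r$ and $j\in I_s$ uniformly, independently of the process. Note that $m_{rs}\le2w_*d_{rs}^2$. By Markov's inequality and (3.3), with probability at least $1/2$,
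$$p_i^r\ge3/4,\qquad p_j^s\ge3/4,\qquad \rho_{rs}\le C|d_{rs}|.$$
On this event $p_j^r\le1/4$. By (3.4) and (3.5),
$$\operatorname{Cov}(\Sigma_r,\Sigma_s)=\sum_j\int_0^1\mathbb E[p_j^rp_j^s]\,dt\ge\frac14\sum_{i\in I_r,\,j\in I_s}\int_0^{1/2}\mathbb E\,\frac{p_j^s(p_i^r-p_j^r)^2}{\rho_{rs}^2}\,dt,$$
which proves (7.6).

**Lower bound.** A random choice shows that some set $\mathcal A$ of labels satisfies
$$\sum_{r\in\mathcal A,\,s\notin\mathcal A}m_rm_s/d_{rs}^4\ge\varepsilon_3^2/4.$$
Let $\mathsf P'$ be the product of the marginals of $\mathsf P$ on the clusters in $\mathcal A$ and on those outside $\mathcal A$. For any $\nu$ with independent clusters, replacing one factor at a time gives
$$d(\mathsf P,\mathsf P')\le3\,d(\mathsf P,\nu),\qquad d\in\{d_{TV},d_H\}. \tag{7.7}$$

Let $\eta_r=(\Sigma_r-\mathbb E\Sigma_r)/\sqrt{m_r}$ and $T=\sum_{r\in\mathcal A,s\notin\mathcal A}t_{rs}\eta_r\eta_s$. Here $t_{rs}>0$ is proportional to $\sqrt{m_rm_s}/d_{rs}^2$, and $\sum t_{rs}^2=1$. Then $\mathbb E_{\mathsf P'}T=0$, while $\mathbb E_{\mathsf P}T\ge c\varepsilon_3$ by (7.6).

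Under both laws $\eta$ is a centred 1-Lipschitz image of a standard Gaussian vector, so its covariance is at most the identity. Thus (2.1) and Lemma 2.1 give
$$d_{TV}(\mathsf P,\mathsf P')\,d_H(\mathsf P,\mathsf P')\ge c\min(1,\varepsilon_3)^2.$$
By (7.5) and (7.7), the second factor is at most $C\min(1,\varepsilon_3)$, and the first is at most $3d_{\rm ind}$. ∎

### 7.3. Proof of Theorem 4.4

Following Wahl [20] and Jirak and Wahl [10], we weight the noise by the square root of the reduced resolvent. Let
$$\Gamma_r=\operatorname{diag}\big((\alpha_r-\bar\gamma_j)^{-1}\big)_{j\notin I_r},\qquad \Lambda_r=|\Gamma_r|^{1/2},\qquad J_r=\operatorname{sign}\Gamma_r.$$
Let $M_{\perp r}$ and $M_\perp$ be the submatrices of $M$ on $I_r^c\times I_r$ and $I_r^c\times I_r^c$. Put $K_r(M)=\Lambda_rM_{\perp r}$ and $L_r(M)=\Lambda_rM_\perp\Lambda_r$. With $\theta=1/200$, define
$$\mathcal G_d=\{x\in\mathcal S_d:\ \|L_r(x)\|\le\theta,\ \|x_{rr}\|\le\theta\delta_r\text{ for all }r\},$$
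$$\mathcal G_o=\{y\in\mathcal S_o:\ \|L_r(y)\|\le\theta,\ \|K_r(y)\|\le\theta\text{ for all }r\},$$
and $\mathcal G=\mathcal G_d+\mathcal G_o$. For a diagonal matrix $A$, direct calculation gives
$$\mathbb E\|W_{\perp r}^\top AW_{\perp r}\|_2^2=\tfrac14\big(m_r(\operatorname{Tr}A)^2+m_r(m_r+1)\operatorname{Tr}A^2\big). \tag{7.8}$$

**Lemma 7.1.** *Let $X$ be centred, with density $e^{-U}$ and $\nabla^2U\ge\mathrm{Id}$. If $\varepsilon_1\le c$, then $\Pr(X\notin\mathcal G)\le C\varepsilon_1^2$ and $\sum_r\mathbb E\|K_r(X)\|_4^4\le\varepsilon_0^2$.*

*Proof.* The functions $\|K_r(X)\|$, $\|L_r(X_d)\|$, $\|L_r(X_o)\|$ and $\|X_{rr}\|/\delta_r$ are convex and $\delta_r^{-1/2}$-Lipschitz. Their means are at most
$$C\big(\sqrt{u_r}+\sqrt{m_r/\delta_r}\big),\qquad u_r,\qquad u_r,\qquad C\sqrt{m_r}/\delta_r.$$
This follows from (F1) and (F2), bounding the two middle norms by Frobenius norms. By Lemma 1.1 all four means are below $\theta/2$. So (F1) gives $\Pr(X\notin\mathcal G)\le4\sum e^{-c\delta_r}\le C\sum\delta_r^{-2}\le C\varepsilon_1^2$. The second claim follows from convexity, (F1), Lemma 1.1 and (7.8) with $A=|\Gamma_r|$. ∎

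The block spectrum of $\bar D+\widehat X$ is $\gamma$, so the lower bound in Theorem 4.4 follows from Theorem 4.1. For the upper bound we may assume that $\varepsilon_1$ is small, and hence that $\delta_r\ge4$. Adding a multiple of the identity to $X$ adds the same multiple to $\widehat X$, and $\operatorname{Tr}\widehat X=\operatorname{Tr}X$. So we may again take $\lambda=0$.

**A point of the orbit with given off-block part.** We solve a block version of the additive inverse eigenvalue problem [7]. Fix $y\in\mathcal G_o$ and write $K_r=K_r(y)$. Consider the equations
$$N_{rr}=-K_r^\top\big(J_r-L_r(y+N)\big)^{-1}K_r,\qquad r=1,\dots,k, \tag{7.9}$$
on the ball $\{N\in\mathcal S_d:\|N\|\le1\}$. The inverse has norm at most $2$. The right side has norm at most $2\theta^2$ and Lipschitz constant at most $4\theta^2/\delta_r$. So there is a unique solution $N(y)$, continuous in $y$.

Equation (7.9) says that the Schur complement on $I_r$ of $\bar D+N+y-\alpha_r\mathrm{Id}$ vanishes. Thus each $\alpha_r$ is an eigenvalue of multiplicity $m_r$, and $\bar D+N(y)+y\in\mathcal M$.

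The identity $(J-L)^{-1}=J+JL(J-L)^{-1}$ gives
$$\|N_{rr}\|_2\le\|y_{\perp r}^\top\Gamma_ry_{\perp r}\|_2+\|y_{\perp r}^\top\Gamma_ry_\perp\Lambda_r\|_2+\|\Gamma_ry_{\perp r}\|_2.$$
Take $y=W_o$. The second moment of the first term is given by (7.8) with $A=\Gamma_r$. Since $y_{\perp r}$ and $y_\perp$ are independent, that of the second is at most $m_rw_ru_r/4$. That of the third is $m_rw_r/2$. By Lemma 1.1,
$$\mathbb E\big[\|N(W_o)\|_2^2;\ W_o\in\mathcal G_o\big]\le C\varepsilon_1^2. \tag{7.10}$$

**Comparison of densities.** Let $x\in\mathcal G_d$ have block spectrum $\xi$. Then $H=\bar D+x$ has its clusters in the right order. For $\widehat D=\bar D+N(y)+y$ and $D=RHR^\top$,
$$\|D-\bar D\|_2^2=\|x\|_2^2+\|y\|_2^2+\|N(y)\|_2^2+2\langle x,\bar D-R^\top\bar DR\rangle.$$
The orthogonal projection from $\mathcal M$ to $\mathcal S_o$, which has the same dimension, does not increase volume. By Lemma 2.2, the law of $\widehat X$ therefore dominates $e^{-\ell}$ times the law of $W$ on $\mathcal G$, where
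$$\ell(x,y)=\frac12\|N(y)\|_2^2+\langle x,\bar D-R^\top\bar DR\rangle-\sum_{\bar\gamma_i>\bar\gamma_j}\log\Big(1+\frac{\xi_i-\xi_j}{\bar\gamma_i-\bar\gamma_j}\Big).$$
Using $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, we get
$$\ell\le\frac12\|N(y)\|_2^2+\langle x,\bar D-R^\top\bar DR\rangle-\sum_rv_r\operatorname{Tr}x_{rr}+2\sum_rw_r\|x_{rr}\|_2^2.$$

Let $\nu$ be the law of $W$ conditioned on $\mathcal G$. It is invariant under $x\mapsto-x$, and $R$ depends only on $y$. So the two middle terms have mean zero. By (7.10) and Lemmas 1.1 and 7.1,
$$\mathrm{KL}(\nu\,\|\operatorname{law}\widehat X)\le\mathbb E_\nu\ell-\log\Pr(W\in\mathcal G)\le C\varepsilon_1^2.$$
Since $d_{TV}(\nu,\operatorname{law}W)\le C\varepsilon_1^2$, the theorem follows. ∎

### 7.4. Proof of Theorem 4.6

We may assume that $\varepsilon_0$ is small. Call $y\in\mathcal G_o$ *good* if $\sigma^2(y):=\sum_r\|K_r(y)\|_4^4\le1$. Let $\mathcal E$ be the event that $X_o$ is good and $X_d\in\mathcal G_d$. Lemma 7.1 and Markov's inequality give $\Pr(\mathcal E^c)\le C\varepsilon_0^2$.

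**Block diagonalization.** Fix a good $y$ and a label $r$, and omit $r$ from $K=K_r(y)$, $L$, $J$ and $\Lambda$. Let $x$ be complex symmetric and block diagonal, with $\|L(x)\|<2\theta$ and $\|x_{rr}\|<2\theta\delta_r$. We use a weighted form of the Riccati equation for invariant subspaces [19]:
$$Z=J\big[K+L(x+y)Z-\Lambda^2ZM\big],\qquad M=x_{rr}+K^\top Z.$$
On the ball $\|Z\|\le2\theta$ we have $\|M\|\le3\theta\delta_r$. The right side maps this ball into itself, with Lipschitz constant at most $6\theta$. The fixed point is holomorphic in $x$, and real for real $x$. In each Schatten norm the equation bounds $Z-JK$ by $6\theta$ times the norm of $Z$. Hence
$$\|Z\|_4\le2\|K\|_4,\qquad \|Z-JK\|_2\le12\theta\|K\|_2. \tag{7.11}$$

List the indices of $I_r$ first, and put $Y=\binom{\mathrm{Id}}{\Lambda Z}$. The equation says that
$$(\bar D+x+y-\alpha_r\mathrm{Id})Y=YM.$$
With $G=Y^\top Y$, the matrix $GM$ is therefore symmetric. Also $\|G-\mathrm{Id}\|\le4\theta^2$ and $\|G-\mathrm{Id}\|_2\le4\|K\|_4^2/\delta_r$. Define $G^{\pm1/2}$ by power series, and set
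$$\Psi_r=G^{1/2}MG^{-1/2}-x_{rr}.$$
This matrix is symmetric and holomorphic in $x$, and
$$\|\Psi_r\|_2\le\|K^\top Z\|_2+C\|G-\mathrm{Id}\|_2\|M\|\le C\|K\|_4^2.$$

For $x\in\mathcal G_d$, the eigenvalues of $\alpha_r\mathrm{Id}+x_{rr}+\Psi_r$ are $m_r$ eigenvalues of $\bar D+x+y$ lying within $3\theta\delta_r$ of $\alpha_r$. These intervals are disjoint for different $r$, so those eigenvalues form exactly the $r$th cluster.

The domain of $\Psi_r$ contains the open complex Frobenius ball of radius $\theta\delta_r$ about each point of the closed convex set $\mathcal G_d$. By Cauchy's estimate, $\Psi_r$ is Lipschitz on $\mathcal G_d$ with constant $C\|K_r\|_4^2/\delta_r$. Extend $\Psi=\bigoplus_r\Psi_r$ to all $x\in\mathcal S_d$ by composing with the nearest point projection onto $\mathcal G_d$. Set $\Psi=0$ when $y$ is not good.

The derivative of $\Psi_r$ has rank at most $m_r^2$, and $m_r/\delta_r\le\varepsilon_1$. So for good $y$,
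$$\|\Psi\|_2\le C\sigma(y),\qquad \|\nabla_x\Psi\|_2\le C\varepsilon_1\sigma(y)\le\tfrac12, \tag{7.12}$$
where the second norm is the Frobenius norm of the Jacobian matrix.

**Upper bound.** Let $X'=X+\Psi(X)$, and let $\mathsf Q'$ be the law of the block spectrum of $\bar D+X'$. On $\mathcal E$ this block spectrum equals $\gamma$. Hence
$$d_{TV}(\mathsf P,\mathsf Q')\le C\varepsilon_0^2. \tag{7.13}$$
For each $y$, the map $x\mapsto x+\Psi$ is a bi-Lipschitz bijection. A change of variables gives
$$\mathrm{KL}(\operatorname{law}X'\,\|\operatorname{law}X)=\mathbb E\big[U(X+\Psi)-U(X)-\log\det(\mathrm{Id}+\nabla_x\Psi)\big].$$
Here $U(X+\Psi)-U(X)\le\langle\nabla U,\Psi\rangle+\kappa\|\Psi\|_2^2/2$. Integration by parts in $x$ gives $\mathbb E\langle\nabla U,\Psi\rangle=\mathbb E\operatorname{Tr}\nabla_x\Psi$. Moreover $|\operatorname{Tr}A-\log\det(\mathrm{Id}+A)|\le\|A\|_2^2$ when $\|A\|\le1/2$. By (7.12) and Lemma 7.1, the entropy is at most $C\kappa\varepsilon_0^2$. Thus
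$$d_H(\mathsf Q',\mathsf Q_0)\le C\sqrt\kappa\,\varepsilon_0. \tag{7.14}$$
With (7.13) and Lemma 1.1, this proves the upper bound.

**Lower bound.** Take $X_d=W_d$ and $X_{rs}=\sqrt{\omega_{rs}}\,W_{rs}$ for $r\ne s$, with symmetric weights $\omega_{rs}\in\{1/2,1\}$. The assumptions hold with $\kappa=2$. Let $t_r=\pm u_r/\varepsilon_0$, with signs to be chosen, and
$$T=\sum_rt_r\sum_{i\in I_r}(\gamma_i-\alpha_r).$$
Under $\mathsf Q_0$ this statistic is standard Gaussian. Passing to $\mathsf Q'$ adds $\sum_rt_r\operatorname{Tr}\Psi_r$, whose absolute value is at most $\|\Psi\|_2\le C$.

On $\mathcal E$ we have $\operatorname{Tr}\Psi_r=\operatorname{Tr}(K_r^\top Z)$. By (7.11), this differs from $\operatorname{Tr}(K_r^\top J_rK_r)$ by at most $12\theta\|K_r\|_2^2$. The nonnegative Gaussian quadratic form $\sum|t_r|\|K_r\|_2^2$ has mean at most $\varepsilon_0/2$, and hence second moment at most $\varepsilon_0^2$. Applying Cauchy–Schwarz on $\mathcal E^c$, we obtain
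$$\Big|\mathbb E_{\mathsf Q'}T-\frac12\sum_{r<s}\omega_{rs}m_rm_s\frac{t_r-t_s}{d_{rs}}\Big|\le6\theta\varepsilon_0+C\varepsilon_0^2.$$

For independent uniform signs, $|t_r-t_s|$ has mean at least $(|t_r|+|t_s|)/2$. So we can choose signs with
$$\sum_{r<s}m_rm_s\frac{|t_r-t_s|}{d_{rs}}\ge\frac{\varepsilon_0}2.$$
Consider the two systems of weights $\omega_{rs}=\frac34\pm\frac14\operatorname{sign}(t_r-t_s)$ for $r<s$, with $\operatorname{sign}0=1$. Their main terms differ by at least $\varepsilon_0/8$, so one has absolute value at least $\varepsilon_0/16$. For that system and small $\varepsilon_0$, $|\mathbb E_{\mathsf Q'}T|\ge\varepsilon_0/50$.

Lemma 2.1 and (7.14) give $d_{TV}(\mathsf Q',\mathsf Q_0)\ge c\varepsilon_0$. By (7.13), the same bound, with a smaller constant, holds for $d_{TV}(\mathsf P,\mathsf Q_0)$. ∎
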